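\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal H}
\newcommand{\HS}{\mathcal H_{\mathrm S}}
\newcommand{\HSo}{\mathcal H_{\mathrm S}^0}
\newcommand{\R}{\mathrm R}
\newcommand{\Lr}{\mathcal L_{\R}}
\newcommand{\wL}{\widehat{\mathcal L}_n}
\newcommand{\wphi}{\widehat\phi_n}
\newcommand{\wpsi}{\widehat\psi_n}
\newcommand{\wlam}{\widehat\lambda_n}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A one--sided proof of consistency for robust smoothed canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
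We give a short proof that the robust smoothed canonical correlation estimators of Boente and Kudraszow are strongly consistent. Up to a vanishing error, the penalized sample criterion lies below the unpenalized population criterion everywhere and agrees with it at the first canonical pair. These two facts replace both the uniform convergence result and the auxiliary population problem of the original proof.
\end{abstract}

\section{Introduction}

Many experiments record a pair of curves on each subject, and such observations are naturally modelled as random elements of a Hilbert space, see \citet{Ramsay}. Canonical correlation analysis summarizes the dependence between the two curves through their most strongly associated one--dimensional projections.

In infinite dimension, the sample problem is degenerate. \citet{Leurgans} repaired it with a roughness penalty and proved that the resulting estimators are consistent. The existence of the population directions was examined by \citet{He}, and limit distributions under regularization by \citet{Cupidon}. For kernel and multivariate versions of the problem, \citet{Fukumizu} and \citet{Gao} obtain convergence by perturbing a normalized cross--covariance operator.

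These works rely on the sample covariance, which is bilinear but easily distorted by outliers. Resistant estimators were constructed by \citet{Alvarez} using sieves, and by \citet{BK}, henceforth BK, using a penalty. A robust sample co--association need not be bilinear, so there is no sample operator to perturb. The only proof of the consistency theorem of BK that we know of is their own, which builds on \citet{Leurgans}. It introduces a penalized population criterion and studies its maximum (their Lemma 2). It then shows that the sample criterion is uniformly close to it (their Proposition 1), with a separate string of error decompositions for each of two alternative hypotheses. Finally, it passes from values to directions through a lemma whose proof is omitted (their Lemma 3).

Our purpose is to show that the first two of these steps can be avoided. A maximization argument needs an upper bound at every point, but a lower bound at only one. For the upper bound the penalty has the favourable sign, so the sample criterion can be compared directly with the \emph{unpenalized} population criterion. For the lower bound the point is fixed, and the penalty there tends to zero. We also prove the third step, by one application of the Cauchy--Schwarz inequality.

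The general ideas involved are old. Pairing a one--sided bound with convergence along one sequence is the principle behind $\Gamma$--convergence \citep{DalMaso}, and our inequality for the directions is a bilinear version of the Rayleigh quotient bound of \citet{Eckart}. The normalization by penalized norms comes from BK, who also conclude by squeezing.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:est} recalls the estimators. The theorems are stated in Section \ref{sec:consis}, where we also explain two corrections to the printed hypotheses, without which the assertion about the directions is false. Section \ref{sec:concl} concludes, and the Appendix contains the proofs. Statement numbers and hypotheses attributed to BK are those of the arXiv version of November 2020.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real separable Hilbert space, $(X,Y)$ is a random element of $\HH\times\HH$, and $(X_i,Y_i)$, $i\ge1$, are independent copies of it. A ratio with null denominator is set equal to $0$.

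\subsection{Penalties and sieves}

The smooth directions form a linear subspace $\HS\subset\HH$, and $\HSo=\HS\setminus\{0\}$. Roughness is measured by $\Psi(u)=\|Du\|^2$, where $D:\HS\to\HH$ is linear. Given an orthonormal basis $\{\xi_j\}_{j\ge1}\subset\HS$ of $\HH$, we write $\HH_d$ for the span of $\xi_1,\dots,\xi_d$ and $\Pi_d$ for the orthogonal projection onto $\HH_d$.

\subsection{Co--association and scale functionals}

A co--association functional $\gamma_\R(U,V)$ and a scale functional $\sigma_\R(U)\ge0$ depend only on the distributions of their arguments. The first is symmetric, and for all real $a,b,c,d$,
\begin{equation}\label{eq:equiv}
\gamma_\R(aU+b,cV+d)=ac\,\gamma_\R(U,V),\qquad \sigma_\R(aU+b)=|a|\,\sigma_\R(U).
\end{equation}
We say that they are linked by an association measure $\rho_\R\in[-1,1]$ when $\gamma_\R(U,V)=\rho_\R(U,V)\,\sigma_\R(U)\,\sigma_\R(V)$. The classical example consists of the covariance, the standard deviation and the Pearson correlation.

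\section{The robust smoothed estimators}\label{sec:est}

For $u,v\in\HH$, let $\gamma_{XY}(u,v)$, $\rho_{XY}(u,v)$, $\sigma_X(u)$ and $\sigma_Y(v)$ be the values of the above functionals at the projections $\langle u,X\rangle$ and $\langle v,Y\rangle$. Their values at the empirical distribution of the first $n$ projected observations are $g_n(u,v)$, $r_n(u,v)$, $s_{n,X}(u)$ and $s_{n,Y}(v)$. Given a smoothing parameter $\tau_n\ge0$, the population and sample criteria are
\begin{align*}
\Lr(u,v)&=\frac{\gamma_{XY}^2(u,v)}{\sigma_X^2(u)\,\sigma_Y^2(v)},\\
\wL(u,v)&=\frac{g_n^2(u,v)}{\{s_{n,X}^2(u)+\tau_n\Psi(u)\}\{s_{n,Y}^2(v)+\tau_n\Psi(v)\}}.
\end{align*}
By \eqref{eq:equiv}, neither changes when $u$ or $v$ is multiplied by a nonzero scalar.

The estimators of BK are $\wlam=\sup_{u,v\in\HSo}\wL(u,v)$ and a pair $(\wphi,\wpsi)$ attaining this supremum. Restricting $u$ and $v$ to $\HH_{d_n}\setminus\{0\}$ gives their sieve estimators $\widetilde\lambda_n$ and $(\widetilde\phi_n,\widetilde\psi_n)$. The agreement between two directions for $X$ is measured by
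\[
\Lr^X(u_1,u_2)=\frac{\gamma_\R^2(\langle u_1,X\rangle,\langle u_2,X\rangle)}{\sigma_X^2(u_1)\,\sigma_X^2(u_2)},
\]
and $\Lr^Y$ is defined in the same way from $Y$.

\section{Consistency}\label{sec:consis}

For $u,v\in\HS$, put $\|u\|_{1,n}^2=\sigma_X^2(u)+\tau_n\Psi(u)$ and $\|v\|_{2,n}^2=\sigma_Y^2(v)+\tau_n\Psi(v)$. With suprema taken over $u,v\in\HS$ such that $\|u\|_{1,n}=\|v\|_{2,n}=1$, let
\begin{align*}
C_{n,X}&=\sup|s_{n,X}^2(u)-\sigma_X^2(u)|, & C_{n,XY}&=\sup|g_n(u,v)-\gamma_{XY}(u,v)|,\\
C_{n,Y}&=\sup|s_{n,Y}^2(v)-\sigma_Y^2(v)|, & \theta_n&=\sup|r_n(u,v)-\rho_{XY}(u,v)|.
\end{align*}
The next three assumptions are contained in conditions C1, C2 and C4 of BK, respectively. Their constant $c$ has been absorbed into $\Gamma$.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} There is a bounded, self--adjoint, nonnegative operator $\Gamma=(\Gamma_{ij})_{i,j=1,2}$ on $\HH\times\HH$ such that, for all $u,v\in\HH$,
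\[
\sigma_X^2(u)=\langle u,\Gamma_{11}u\rangle,\quad \sigma_Y^2(v)=\langle v,\Gamma_{22}v\rangle,\quad \gamma_{XY}(u,v)=\langle u,\Gamma_{12}v\rangle .
\]
\item\label{A2} The function $\Lr$ attains its maximum $\lambda_0=\rho_0^2$, with $\rho_0>0$, at a pair $\phi_1,\psi_1\in\HSo$, which is unique up to rescaling each component.
\item\label{A3} We have $\tau_n\to0$, $\max(C_{n,X},C_{n,Y})\as0$, and either
\begin{enumerate}[(a)]
\item $C_{n,XY}\as0$, or
\item $\gamma_\R$ and $\sigma_\R$ are linked by an association measure and $\theta_n\as0$.
\end{enumerate}
\end{enumerate}
The last assumption is used only for the convergence of the directions. It is the separation condition in C2 of BK, in the corrected form discussed in Section \ref{sec:comments}.
\begin{enumerate}[label=\textbf{A\arabic*},start=4]
\item\label{A4}
\begin{enumerate}[(a)]
\item For $u,v\in\HS$, we have $\gamma_\R(\langle u,X\rangle,\langle\phi_1,X\rangle)=\langle u,\Gamma_{11}\phi_1\rangle$ and $\gamma_\R(\langle v,Y\rangle,\langle\psi_1,Y\rangle)=\langle v,\Gamma_{22}\psi_1\rangle$.
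\item There is $\rho_1\in[0,\rho_0)$ such that $\Lr(u,v)\le\rho_1^2$ whenever $u,v\in\HS$ satisfy $\Lr^X(u,\phi_1)=\Lr^Y(v,\psi_1)=0$.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:main}
Under \ref{A1}--\ref{A3},
\begin{enumerate}[(a)]
\item $\wlam\as\lambda_0$,
\item $\Lr(\wphi,\wpsi)\as\lambda_0$.
\end{enumerate}
If \ref{A4} also holds, then
\begin{enumerate}[(a),start=3]
\item $\Lr^X(\wphi,\phi_1)\as1$ and $\Lr^Y(\wpsi,\psi_1)\as1$.
\end{enumerate}
\end{theorem}

This is Theorem 1 of BK. The same argument gives their Theorem 2 on the sieve estimators.

\begin{theorem}\label{thm:sieve}
Let $d_n\to\infty$, $\tau_n\Psi(\Pi_{d_n}\phi_1)\to0$ and $\tau_n\Psi(\Pi_{d_n}\psi_1)\to0$. Then Theorem \ref{thm:main} holds for $\widetilde\lambda_n$ and $(\widetilde\phi_n,\widetilde\psi_n)$, with the suprema in \ref{A3} restricted to $u,v\in\HH_{d_n}$.
\end{theorem}

\subsection{Comments on the assumptions}\label{sec:comments}

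Several hypotheses of BK do not appear above. We do not need the compactness of $\Gamma$, the smoothness of the eigenfunctions, condition C3(a) on the null space of the penalty, the a priori bound on $\wL$ in C4(a), or the continuity condition C6. In particular, parts (a) and (b) of Theorem \ref{thm:main} hold under their hypotheses exactly as printed.

For part (c), the printed hypotheses need two corrections. First, C1 represents by $\Gamma$ the co--association between a projection of $X$ and one of $Y$. It is silent about two projections of the same element, which is what (c) concerns. Assumption \ref{A4}(a) supplies this representation. It holds in both situations in which BK verify C1, namely for the covariance, and for elliptical elements with a Fisher--consistent association measure. For the measures of \citet{GK}, it follows from \ref{A1} by polarization.

Second, C2 is printed with the clause ``$\Lr(u,v)\le\rho_1$'' for directions satisfying ``$\Lr(u,\phi_1)=\Lr(v,\psi_1)=0$''. Here $u$ and $\phi_1$ are both directions for $X$, so they must be compared through $\Lr^X$, and likewise for $Y$. Moreover, $\rho_1$ must be squared, since otherwise the choice $\rho_1=\rho_0^2$ makes the clause empty whenever $\rho_0<1$. This gives \ref{A4}(b). No weaker reading would support Lemma 3 of BK, which asserts that $\Lr^X(u_n,\phi_1)\to1$ whenever $\Lr(u_n,v_n)\to\lambda_0$. Indeed, if \ref{A4}(b) fails, there is such a sequence with $\Lr^X(u_n,\phi_1)=0$.

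The following lemma shows that neither correction can be left out. It is not used in the proofs of the theorems.

\begin{lemma}\label{lem:examples}
For each of the two parts of \ref{A4}, there is a model satisfying that part and all the printed hypotheses of Theorem 1 of BK in which conclusion (c) fails.
\end{lemma}

\section{Conclusion}\label{sec:concl}

The consistency of both robust smoothed estimators follows from an upper bound on the sample criterion and its convergence at the target pair. No penalized population problem, spectral decomposition or inverse operator is involved. The argument is deterministic once the outcome is fixed, so it also gives the explicit error bounds in Remark \ref{rem:bounds}.

\appendix
\section{Appendix}

We first record two consequences of \ref{A1} and \ref{A2}. Since $\Gamma$ is nonnegative, $\Lr\le1$. Furthermore, $\sigma_X$ and $\sigma_Y$ are positive on $\HSo$, which justifies the normalizations below. Indeed, if $w\in\HSo$ and $\sigma_X(w)=0$, then $\Gamma(w,0)=0$, so $(\phi_1+w,\psi_1)$ also maximizes $\Lr$. By uniqueness, $w$ is a nonzero multiple of $\phi_1$, which contradicts $\sigma_X(\phi_1)>0$. The argument for $\sigma_Y$ is the same.

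The first lemma converts information about values into information about directions.

\begin{lemma}\label{lem:gap}
Under \ref{A1}, \ref{A2} and \ref{A4}, for all $u,v\in\HSo$,
\[
(\rho_0^2-\rho_1^2)\{1-\Lr^X(u,\phi_1)\}\le\lambda_0-\Lr(u,v),
\]
and the same holds with $\Lr^Y(v,\psi_1)$ in place of $\Lr^X(u,\phi_1)$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma_X(u)=\sigma_X(\phi_1)=\sigma_Y(v)=\sigma_Y(\psi_1)=1$ and $\gamma_{XY}(\phi_1,\psi_1)=\rho_0$. Write $u=a\phi_1+u'$ and $v=b\psi_1+v'$, with $a=\langle u,\Gamma_{11}\phi_1\rangle$ and $b=\langle v,\Gamma_{22}\psi_1\rangle$. Then $\langle u',\Gamma_{11}\phi_1\rangle=\langle v',\Gamma_{22}\psi_1\rangle=0$, $\sigma_X^2(u')=1-a^2$ and $\sigma_Y^2(v')=1-b^2$.

The inequality $\Lr(\phi_1+tu',\psi_1)\le\rho_0^2$ reads
\[
\{\rho_0+t\,\gamma_{XY}(u',\psi_1)\}^2\le\rho_0^2\{1+t^2(1-a^2)\}.
\]
It holds for all real $t$, so the linear term vanishes, that is, $\gamma_{XY}(u',\psi_1)=0$. Likewise $\gamma_{XY}(\phi_1,v')=0$. Hence, by \ref{A4} and the Cauchy--Schwarz inequality in $\mathbb R^2$,
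\begin{align*}
\Lr(u,v)=\{\rho_0ab+\gamma_{XY}(u',v')\}^2
&\le\Big\{\rho_0|a|\,|b|+\rho_1\sqrt{1-a^2}\sqrt{1-b^2}\Big\}^2\\
&\le\rho_0^2a^2+\rho_1^2(1-a^2).
\end{align*}
Since $a^2=\Lr^X(u,\phi_1)$ by \ref{A4}(a), this is the first claim. The second follows by symmetry.
\end{proof}

Next comes the one--sided bound. Put $\varepsilon_n=\max(C_{n,X},C_{n,Y},C_{n,XY})$ in case \ref{A3}(a), and $\varepsilon_n=\theta_n$ in case \ref{A3}(b). When $\varepsilon_n<1$, let $\eta_n=4\varepsilon_n/(1-\varepsilon_n)^2$.

\begin{proposition}\label{prop:upper}
Under \ref{A1}--\ref{A3}, if $\varepsilon_n<1$, then $\wL(u,v)\le\Lr(u,v)+\eta_n$ for all $u,v\in\HSo$.
\end{proposition}

\begin{proof}
Rescale so that $\|u\|_{1,n}=\|v\|_{2,n}=1$, and let $x=\Lr(u,v)^{1/2}\le1$.

In case (a), each factor in the denominator of $\wL(u,v)$ is at least $1-\varepsilon_n$, while $|g_n(u,v)|\le x\,\sigma_X(u)\sigma_Y(v)+\varepsilon_n\le x+\varepsilon_n$. In case (b), dropping the penalties gives $\wL(u,v)\le r_n^2(u,v)\le(x+\varepsilon_n)^2$. Thus, in both cases,
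\[
\wL(u,v)-\Lr(u,v)\le\Big(\frac{x+\varepsilon_n}{1-\varepsilon_n}\Big)^2-x^2 .
\]
The right side is nondecreasing in $x\ge0$ and equals $\eta_n$ at $x=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an outcome at which the limits in \ref{A3} hold, so that $\eta_n\to0$. As $\tau_n\to0$, the norms $\|\phi_1\|_{1,n}$ and $\|\psi_1\|_{2,n}$ are bounded. Therefore, by \eqref{eq:equiv},
\[
|s_{n,X}^2(\phi_1)-\sigma_X^2(\phi_1)|\le C_{n,X}\|\phi_1\|_{1,n}^2\to0,
\]
and likewise $s_{n,Y}^2(\psi_1)\to\sigma_Y^2(\psi_1)$. We also have $g_n(\phi_1,\psi_1)\to\gamma_{XY}(\phi_1,\psi_1)$. In case (a) the error is at most $C_{n,XY}\|\phi_1\|_{1,n}\|\psi_1\|_{2,n}$, and in case (b) each factor of $g_n=r_n\,s_{n,X}\,s_{n,Y}$ converges to its population value. Since the two penalties tend to zero,
\begin{equation}\label{eq:contact}
\wL(\phi_1,\psi_1)\to\lambda_0 .
\end{equation}
For large $n$, the definition of the estimators and Proposition \ref{prop:upper} give
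\begin{equation}\label{eq:chain}
\wL(\phi_1,\psi_1)\le\wlam=\wL(\wphi,\wpsi)\le\Lr(\wphi,\wpsi)+\eta_n\le\lambda_0+\eta_n .
\end{equation}
Both ends tend to $\lambda_0$, which proves (a) and (b). Part (c) follows from (b) and Lemma \ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sieve}]
With the restricted suprema, the proof of Proposition \ref{prop:upper} applies unchanged to nonzero $u,v\in\HH_{d_n}$. Let $u_n=\Pi_{d_n}\phi_1$ and $v_n=\Pi_{d_n}\psi_1$, which are nonzero for large $n$. Since $\Gamma$ is bounded, the values of $\sigma_X$, $\sigma_Y$ and $\gamma_{XY}$ at $(u_n,v_n)$ converge to their values at $(\phi_1,\psi_1)$, and so does that of $\rho_{XY}$ in case (b). The penalties $\tau_n\Psi(u_n)$ and $\tau_n\Psi(v_n)$ tend to zero by hypothesis. Hence $\|u_n\|_{1,n}$ and $\|v_n\|_{2,n}$ are bounded, and the estimates leading to \eqref{eq:contact} give $\wL(u_n,v_n)\as\lambda_0$. The chain
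\[
\wL(u_n,v_n)\le\widetilde\lambda_n\le\Lr(\widetilde\phi_n,\widetilde\psi_n)+\eta_n\le\lambda_0+\eta_n
\]
and Lemma \ref{lem:gap} complete the proof.
\end{proof}

\begin{remark}\label{rem:bounds}
Let $\beta_n=\lambda_0-\wL(\phi_1,\psi_1)$. Under \ref{A1}--\ref{A4}, whenever $\varepsilon_n<1$, \eqref{eq:chain} and Lemma \ref{lem:gap} yield
\[
-\beta_n\le\wlam-\lambda_0\le\eta_n,\qquad 1-\Lr^X(\wphi,\phi_1)\le\frac{\beta_n+\eta_n}{\rho_0^2-\rho_1^2},
\]
and the same bound for $\wpsi$. For consistency, the equality in \eqref{eq:chain} is needed only up to $o(1)$. The theorems therefore cover approximate maximizers when the supremum is not attained. Finally, in case \ref{A3}(b), the proof of Theorem \ref{thm:main} uses the convergence of the sample scales only at $\phi_1$ and $\psi_1$. \hfill$\clubsuit$
\end{remark}

It remains to give the two counterexamples announced in Section \ref{sec:comments}.

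\begin{proof}[Proof of Lemma \ref{lem:examples}]
\emph{A model satisfying \ref{A4}(b).} Take $\HH=\HS=\mathbb R$, $\Psi=0$, $\tau_n=0$, and $X=Y$ standard normal. Let $\sigma_\R$ be the standard deviation and $\gamma_\R$ half the covariance. The printed hypotheses and \ref{A4}(b) hold with $\rho_0=1/2$ and $\rho_1=0$, condition C4(a) following from the strong law of large numbers. However, $\Lr^X(u,\phi_1)=1/4$ for all $u\ne0$.

\smallskip
\emph{A model satisfying \ref{A4}(a).} Take $\HH=\HS=\ell^2$ with standard basis $\{e_j\}_{j\ge1}$, $\Psi(u)=\|u\|^2$ and $\tau_n=n^{-3/4}$. With ``med'' denoting the midpoint of the interval of medians, let
\[
\gamma_\R(U,V)=\mathbb E\{(U-\operatorname{med}U)(V-\operatorname{med}V)\},\qquad\sigma_\R^2(U)=\gamma_\R(U,U),
\]
where $\gamma_\R=0$ if $U$ or $V$ is not square integrable. Let $J$ equal $j\ge1$ with probability $p_j=1/(4j^2)$, and $0$ otherwise. Let $T$ be a random sign with $\mathbb E(T\mid J=j)=t_j$, where $t_1=1/2$ and $t_j=1/2-2^{-j}$ for $j\ge2$. Put $e_0=0$, $X=e_J$ and $Y=Te_J$.

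Since $\mathbb P(J=0)>1/2$, every projection has median zero. Thus C1 and \ref{A4}(a) hold with $\Gamma_{11}=\Gamma_{22}=\operatorname{diag}(p_j)$ and $\Gamma_{12}=\operatorname{diag}(p_jt_j)$. By the Cauchy--Schwarz inequality, the only maximizer of $\Lr$, up to scaling, is $(e_1,e_1)$, and $\rho_0=1/2$. The printed C2 holds with $\rho_1=1/4$. Condition C3(a) is void, because $\Psi$ vanishes only at $0$.

Almost surely, for large $n$, more than half of the observations vanish, and so do all the sample medians. In that case
\[
s_{n,X}^2(u)=s_{n,Y}^2(u)=\sum_j\widehat p_ju_j^2,\qquad g_n(u,v)=\sum_j\widehat q_ju_jv_j,
\]
where $\widehat p_j$ and $\widehat q_j$ are the sample means of $1_{\{J=j\}}$ and $T1_{\{J=j\}}$. Hence $C_{n,X}$, $C_{n,Y}$ and $C_{n,XY}$ are at most
\[
M_n=\sup_{j\ge1}\frac{\max(|\widehat p_j-p_j|,\,|\widehat q_j-p_jt_j|)}{p_j+\tau_n}.
\]
Bernstein's inequality states that the mean of $n$ i.i.d.\ centered variables, bounded by $2$ and with variance at most $p$, exceeds $x$ in absolute value with probability at most $2\exp\{-nx^2/(2p+4x/3)\}$. So, for $0<\delta\le1$, some term with $j\le n^3$ exceeds $\delta$ with probability at most $4n^3\exp(-\delta^2n^{1/4}/4)$. Outside an event of probability at most $n^{-2}$, no observation has $J>n^3$, and the remaining terms are then at most $n^{-6}/\tau_n$. The Borel--Cantelli lemma gives $M_n\as0$. As $\wL\le1$, condition C4(a) holds.

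Now put $w_j=\widehat p_j+\tau_n$ and $m_j=\widehat q_j/w_j$. When the sample medians vanish,
\[
\wL(e_j,e_j)=m_j^2,\qquad\wL(u,v)\le\frac{\sum_jm_j^2w_ju_j^2}{\sum_jw_ju_j^2}.
\]
Only finitely many $m_j$ are nonzero, so a maximizer exists, and $\wphi$ is supported on the indices that maximize $|m_j|$. Let $k=\lceil\log_2n\rceil$ and write
\[
\sqrt{np_k}\,(m_k-t_k)=\frac{p_k}{w_k}\Big\{\sqrt{n/p_k}\,(\widehat q_k-t_k\widehat p_k)-2k\,t_k\,n^{-1/4}\Big\}.
\]
Here $p_k/w_k\as1$, and $\widehat q_k-t_k\widehat p_k$ is a mean of bounded centered variables with variance $p_k(1-t_k^2)$. Since $np_k\to\infty$ and $|t_k-1/2|\le1/n$, Lindeberg's central limit theorem shows that $\sqrt{np_k}\,(m_k-1/2)$ converges in law to $N(0,3/4)$. On the other hand, $m_1=1/2+O_{\mathbb P}(n^{-1/2})$, so $\sqrt{np_k}\,(|m_1|-1/2)\to0$ in probability. Consequently $\mathbb P(m_k>|m_1|)\to1/2$, and
\[
\liminf_{n\to\infty}\mathbb P\{\Lr^X(\wphi,e_1)=0\}\ge1/2 .
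\]
Thus (c) fails, even in probability.
\end{proof}

\end{document}
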